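\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,esint,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Partial analyticity of optimal observatories for the bulk--surface and Dirichlet heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sensor distributions that minimize the final-state observability constant of the heat equation in a smooth bounded domain, with Wentzell or Dirichlet boundary conditions. A distribution is a time-independent measure of given mass, with or without a cap on its density. We prove that every optimal measure is absolutely continuous inside the domain and charges every ball. Up to a null set, the region where its density lies strictly between zero and the cap is a nonempty open set, and the density is real analytic there. Without a cap this set is dense, and interior point or curve sensors are never used. For the full bulk--surface state and a vanishing budget, optimal densities are eventually analytic on each compact subset of the bulk, and the budget splits between a uniform density and a boundary layer in the ratio of the heat capacities. For the Dirichlet problem we identify the long-horizon limit problem and show that its solutions are not characteristic functions.
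\end{abstract}

\medskip
\noindent {\bf MSC Classifications (2020):} 93B07, 49N60, 35K20, 35R35, 62K05.

\section{Introduction}

The final state of a parabolic equation can be recovered stably from a distributed observation even when the initial state is unknown. This is the basis of the null controllability approach to data assimilation \cite{Puel,GOP}. The amplification of measurement errors is governed by the observability constant, which depends strongly on where the sensors are placed.

Ram\'irez-Ganga \cite{RG} recently developed this approach for the bulk--surface heat equation, using the Carleman estimate of \cite{MMS}. In his experiments, splitting one observation disk into four of the same total area divides the error by about $4.5$. This raises the question of what one reaches by continuing to split and rearrange the sensors. We take the observability constant as the criterion. The limit of the best multi-disk observatories is then a sensor density, and a priori it is merely a measurable function. If sensors may be stacked, it is merely a measure.

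In this paper we develop a regularity theory for these optimal measures. The main results are:
\begin{enumerate}
\item A \emph{structure theorem} (Theorem~\ref{thm:main}) for every horizon, budget and bounded linear quantity of interest. An optimal measure has no singular part in the interior, and its density is real analytic at almost every point where it is neither zero nor maximal.
\item The \emph{small-budget limit} for the full bulk--surface state (Theorem~\ref{thm:small}), with locally uniform convergence of the normalized densities to a constant.
\item The \emph{long-horizon limit} for the full Dirichlet state (Theorem~\ref{thm:long}), in which the optimal densities do not converge to the indicator of a set.
\end{enumerate}
We do not prove that the boundary of the analytic region has measure zero, nor that optimal measures are unique in general.

Privat, Tr\'elat and Zuazua \cite{PTZ} solved a randomized version of the design problem. There the cross terms between modes disappear, and the optimum is a set determined by finitely many modes. For the deterministic constant, Mazari-Fouquer, Privat and Tr\'elat \cite{MPT} record the existence of relaxed optimizers, describe the problem as unsolved, and study long horizons. Theorem~\ref{thm:long} disagrees with their asymptotics (Remark~\ref{rmk:MPT}). Numerical evidence of relaxation in one dimension is due to M\"unch and Periago \cite{MP}. In experimental design with finitely many parameters, finitely supported optimal measures exist, and they are used for sensor placement in \cite{NPVW}. Theorem~\ref{thm:main} shows that the opposite happens when the whole initial state is unknown.

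Our optimality system is an analogue of the Kiefer--Wolfowitz equivalence theorem \cite{KW}; a related saddle point appears in \cite{GXY}. The full support property reflects the irregularity of the adjoint states of minimal-norm null controls, established in a one-dimensional case by Micu and Zuazua \cite{MZ}. We borrow excess decay by compactness from elliptic regularity \cite{Gia}, tangent measures from \cite{Pre}, and the parameter trick from \cite{Ang,EPS}. The obstacle to using them is that the unknown measure is itself the coefficient of the system, so no ellipticity is available. The identity \eqref{eq:key} takes its place.

\section{Problem formulation and main results}

\subsection{The continuous problem and functional setting}

Let $\Omega\subset\R^d$, $d\geq2$, be a bounded connected open set with smooth boundary $\Gamma$, and let $\beta,T_0>0$. We consider
\begin{equation}\label{eq:state}
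\begin{cases}
\partial_tu-\Delta u=0&\text{in }\Omega,\\
\beta\,\partial_tp+\partial_nu-\Delta_\Gamma p=0,\quad p=u|_\Gamma&\text{on }\Gamma.
\end{cases}
\end{equation}
With $U=(u,p)$ and $\cH=L^2(\Omega)\times L^2(\Gamma,\beta\,dS)$ this reads $U'+AU=0$, where $A$ is the self-adjoint operator of the form $\int_\Omega|\nabla u|^2+\int_\Gamma|\nabla_\Gamma p|^2$. In the \emph{Dirichlet case}, $\cH=L^2(\Omega)$ and $A$ is the Dirichlet Laplacian.

In both cases $A$ has compact resolvent, $\ker A$ contains only constants, and $A=-\Delta$ on $C_c^\infty(\Omega)$. By elliptic regularity, $D(A^{k_0})\subset C(\overline\Omega)$ for some $k_0$. A \emph{trajectory} is a map $U:(0,\infty)\to\cH$ with $U(t+s)=e^{-sA}U(t)$; it need not have a limit at $t=0$. Its bulk component $u$ is analytic in $x\in\Omega$ and determines $U$. We write $\cF$ for the trajectories with finitely many modes.

\begin{lemma}\label{lem:full}
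For $U\in\cF$ and $0<t\leq T_0$, we have $\|U(t)\|\leq Ct^{-1}\|u\|_{L^2(\Omega\times(0,T_0))}$.
\end{lemma}

\begin{proof}
Let $K=\sup_{t\leq T_0}t\|U(t)\|$. For $t/2<s<t$, the trace inequality and parabolic smoothing give
\[
\|U(t)\|^2\leq\|U(s)\|^2\leq C\|u(s)\|_{L^2(\Omega)}\|(1+A)^{1/2}U(s)\|\leq CKt^{-3/2}\|u(s)\|_{L^2(\Omega)}.
\]
Averaging in $s$ yields $K^2\leq CK\|u\|_{L^2(\Omega\times(0,T_0))}$.
\end{proof}

\subsection{The design problem}

Fix a nonzero bounded operator $\Pi$ on $\cH$. The choice $\Pi=\mathrm{Id}$ corresponds to reconstructing the whole final state, and a rank-one $\Pi$ to reconstructing one coefficient. For a measure $\mu\geq0$ on $\overline\Omega$ set
\begin{equation}\label{eq:kappa}
\kappa(\mu)=\frac1{C_{\rm obs}(\mu)}:=\inf\Big\{\int_0^{T_0}\!\!\int u^2\,d\mu\,dt:\ U\text{ a trajectory},\ \|\Pi U(T_0)\|=1\Big\}.
\end{equation}
A small time shift followed by spectral truncation shows that the infimum may be restricted to $\cF$. Hence $\kappa$ is weak-$*$ upper semicontinuous. Given a budget $m>0$ and a cap $M\in(m/|\Omega|,\infty]$, let
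\[
\cM:=\{\mu\geq0:\ \mu(\overline\Omega)=m,\ \mu\leq M\,dx\},
\]
where the last condition is void if $M=\infty$. This set is convex and weak-$*$ compact. So $\kappa$ attains its maximum $\kappa^*$ on $\cM$, and $\kappa^*>0$ by Lemma~\ref{lem:full}. We call the maximizers \emph{optimal observatories}. The case $M=1$ describes the experiments mentioned in the introduction.

\begin{proposition}[Multi-disk approximation]\label{prop:disks}
If $M=1$, then $\kappa^*$ is the supremum of $\kappa(\mathbf 1_\omega dx)$ over finite unions $\omega\subset\Omega$ of disjoint balls with $|\omega|=m$. Every weak-$*$ cluster point of a maximizing sequence is an optimal observatory.
\end{proposition}

\begin{proof}
Let $a\,dx$ be optimal and $\eps\in(0,1)$. Choose a small ball $B$ and an admissible density $\tilde a\geq(1-\eps)a$ equal to $1$ on $B$. Vitali's covering theorem gives admissible unions $\omega_n\supset B$ with $\mathbf 1_{\omega_n}\rightharpoonup\tilde a$. Let $U_n$ attain \eqref{eq:kappa} for $\omega_n$ up to $1/n$. For every $t>0$ one has $\|U_n(t)\|^2\leq C_t\int_0^t\int_Bu_n^2$, by \cite{MMS} for \eqref{eq:state} and by \cite{LR} in the Dirichlet case. Thus a subsequence converges to a trajectory, uniformly on $\overline\Omega\times[t,T_0]$ for each $t>0$. It follows that $\liminf\kappa(\mathbf 1_{\omega_n}dx)\geq\kappa(\tilde a\,dx)\geq(1-\eps)\kappa^*$. The last assertion follows from upper semicontinuity.
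\end{proof}

\subsection{Main results}

\begin{theorem}[Structure of optimal observatories]\label{thm:main}
Let $\mu$ be an optimal observatory, in the bulk--surface or the Dirichlet case. Then $\mu|_\Omega=a\,dx$ for some $a\in L^1(\Omega)$, and $\mu(B)>0$ for every ball $B\subset\Omega$. Moreover, there is a nonempty open set $\cR\subset\Omega$ such that:
\begin{enumerate}
\item[\textup{(i)}] $a$ is real analytic on $\cR$, and $0<a<M$ there;
\item[\textup{(ii)}] if $M<\infty$, then $a\in\{0,M\}$ a.e.\ in $\Omega\setminus\cR$, and $a=M$ a.e.\ in $\Omega\setminus\overline\cR$;
\item[\textup{(iii)}] if $M=\infty$, then $\cR$ is dense in $\Omega$ and $\mu(\Omega\setminus\cR)=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Small budgets]\label{thm:small}
Consider \eqref{eq:state} with $\Pi=\mathrm{Id}$. Put $\mu_0=dx+\beta\,dS$ and $m_0=|\Omega|+\beta|\Gamma|$.
\begin{enumerate}
\item[\textup{(i)}] If $M=\infty$, the only optimal observatory is $(m/m_0)\mu_0$, and $\kappa^*=mT_0/m_0$.
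\item[\textup{(ii)}] Let $M=1$ and let $a_m\,dx$ be optimal for the budget $m$. As $m\to0$, we have $\kappa^*\sim mT_0/m_0$ and $m^{-1}a_m\,dx\rightharpoonup\mu_0/m_0$ on $\overline\Omega$. Every compact subset of $\Omega$ lies in $\cR$ for small $m$, and $a_m/m\to1/m_0$ uniformly on it.
\end{enumerate}
\end{theorem}

In the Dirichlet case let $(\lambda_k,\phi_k)_{k\geq1}$ be the normalized eigenpairs, and define
\[
\kappa_\infty(\mu):=\inf\Big\{\int_0^\infty\!\!\int u^2\,d\mu\,dt:\ U\text{ a trajectory},\ (u(t),\phi_1)=e^{-\lambda_1t}\Big\}.
\]

\begin{theorem}[Long horizons]\label{thm:long}
In the Dirichlet case with $\Pi=\mathrm{Id}$ and $M=1$,
\begin{equation}\label{eq:long}
\lim_{T_0\to\infty}e^{-2\lambda_1T_0}\kappa^*=\max_\cM\kappa_\infty<\frac1{2\lambda_1}\max_{\mu\in\cM}\int\phi_1^2\,d\mu.
\end{equation}
Every weak-$*$ cluster point of optimal observatories as $T_0\to\infty$ maximizes $\kappa_\infty$ and satisfies the conclusions of Theorem~\ref{thm:main}.
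\end{theorem}

\begin{remark}\label{rmk:MPT}
Theorem~1 in the arXiv version of \cite{MPT} asserts that the limit in \eqref{eq:long} equals the last expression there, and that optimal densities converge to the indicator of a superlevel set of $\phi_1$. By Theorem~\ref{thm:long}, neither assertion holds for the Dirichlet Laplacian. Higher modes are negligible in the final state, but they still reduce the observed energy by a fixed proportion.
\end{remark}

\section{The optimality system}

We write $P_t$ for the heat semigroup of $\R^d$ and $Q_r=B_r\times(0,r^2)$. A solution of $u_t=\Delta u$ is called \emph{caloric}, and a solution of $y_t+\Delta y=0$ \emph{backward caloric}.

There may be infinitely many worst-case trajectories, so our functions take values in $\ell^2$. This costs no compactness, because all statements are invariant under orthogonal maps of $\ell^2$. Given bounded sequences $(z_{n,k})_n$, $k\geq1$, Gram--Schmidt provides orthogonal maps $O_n$ with $O_nz_{n,k}\in\R^k$ for $k\leq n$. Along a subsequence, $O_nz_{n,k}$ then converges in norm for each $k$. Applied to Fourier coefficients or to averages over dyadic boxes, this makes the Arzel\`a--Ascoli and Kolmogorov--Riesz criteria available. Passing to a subsequence will always include such rotations.

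\subsection{Worst-case trajectories}

\begin{proposition}\label{prop:opt}
Let $\mu$ be optimal. There are $c\geq0$ and trajectories $U=(U_j)_{j\geq1}$, with $\sum\|\Pi U_j(T_0)\|^2=1$ and $\sum\|U_j(t)\|^2\leq Ct^{-2}$ for $t\leq T_0$, such that the following holds for $R=\int_0^{T_0}|u|^2dt$.
\begin{enumerate}
\item[\textup{(i)}] $\int R\,d\nu\leq\kappa^*=\int R\,d\mu$ for all $\nu\in\cM$.
\item[\textup{(ii)}] $R\geq c$ $\mu$-a.e., and $\mu=M\,dx$ on $\{R>c\}$. This set is empty if $M=\infty$.
\item[\textup{(iii)}] $\int_0^{T_0}\!\int u_jv\,d\mu\,dt=\kappa^*(\Pi U_j(T_0),\Pi V(T_0))$ for all $j$ and all $V\in\cF$.
\end{enumerate}
\end{proposition}

\begin{proof}
The functions $R$ associated with normalized finite families in $\cF$ form a convex set $\mathcal K\subset C(\overline\Omega)$, and $\kappa(\nu)=\inf_{\mathcal K}\int R\,d\nu$. Since $\cM$ is compact and convex, the minimax theorem gives $\kappa^*=\inf_{\mathcal K}\max_\cM\int R\,d\nu$.

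Take a minimizing sequence. The uniform density belongs to $\cM$, so Lemma~\ref{lem:full} gives the bound $Ct^{-2}$. A subsequence converges in $D(A^{k_0})\otimes\ell^2$, locally uniformly in $t>0$. By Fatou's lemma the limit satisfies the inequality in (i).

The quadratic form $\int_0^{T_0}\!\int v^2d\mu\,dt-\kappa^*\|\Pi V(T_0)\|^2$ is nonnegative, and its sum over the $U_j$ is at most $0$. So it vanishes at each $U_j$. This gives (iii) and the equality in (i). Finally, $\mu$ maximizes $\int R\,d\nu$ over $\cM$. Hence (ii) follows from the bathtub principle if $M<\infty$, and by comparison with Dirac masses if $M=\infty$.
\end{proof}

We define, componentwise in the dual of $D(A^{k_0})$,
\begin{equation}\label{eq:w}
w(t)=\kappa^*e^{-(T_0-t)A}\Pi^*\Pi U(T_0)-\int_t^{T_0}e^{-(s-t)A}\big(u(s)\mu\big)\,ds.
\end{equation}
Then $w_t+\Delta w=u\mu$ in $\Omega$, and $w(0)=0$ by (iii). We also put $\varphi(t)=c-\int_t^{T_0}|u|^2ds$. Since $(\partial_t-\Delta)|u|^2=-2|\nabla u|^2$,
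\begin{equation}\label{eq:N}
\varphi_t-\Delta\varphi=|u(T_0)|^2+2\int_t^{T_0}|\nabla u|^2\,ds.
\end{equation}

\subsection{Local configurations}

If $y$ is backward caloric in $D\times(0,\tau)$ and $\chi\in C_c^\infty(D\times[0,\tau))$, then
\begin{equation}\label{eq:rep}
(\chi y)(t)=-\int_t^\tau P_{s-t}\big([\partial_t+\Delta,\chi]\,y(s)\big)\,ds.
\end{equation}
Where $\chi$ is locally $1$, only the off-diagonal heat kernel enters. Hence, if $y$ extends across $t=0$ as a distribution, it is smooth and analytic in $x$ up to $t=0$. It also obeys local bounds in terms of any distributional norm.

For a source $g\in L^2(0,\tau;\text{measures})$ set $Ig(t)=-\int_t^\tau P_{s-t}g(s)\,ds$. Then $\|Ig(t)\|_{L^1}$ is at most the total mass $|g|$ of $g$. Subtracting $I(u\mu)$ shows that \eqref{eq:w} belongs to $L^1_{\rm loc}(\Omega\times[0,T_0))$. An optimal observatory therefore gives an object of the following kind.

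\begin{definition}\label{def:conf}
A \emph{configuration} with cap $M\in(0,\infty]$ on $D\times(0,\tau)$ consists of a Radon measure $0\leq\mu\leq M\,dx$, an $\ell^2$-valued caloric function $u$, a function $w\in L^1_{\rm loc}(D\times[0,\tau);\ell^2)$ and a smooth real function $\varphi$. We require $\int_0^t|u|^2ds\in L^1_{\rm loc}(dx+d\mu)$ for $t<\tau$, and:
\begin{itemize}
\item[\textup{(C1)}] $w_t+\Delta w=u\mu$ and $w(0)=0$, weakly against $C_c^\infty(D\times[0,\tau))$;
\item[\textup{(C2)}] $\varphi_t=|u|^2$ and $N:=\varphi_t-\Delta\varphi\geq0$;
\item[\textup{(C3)}] $\rho:=-\varphi(0^+)$ is nonnegative $\mu$-a.e., and $\mu=M\,dx$ on the open set $\{\rho>0\}$.
\end{itemize}
The configuration is \emph{unsaturated} if $\rho\leq0$ everywhere. When $M=\infty$, this is the meaning of the last condition in \textup{(C3)}.
\end{definition}

Note that $N_t=-2|\nabla u|^2$. Moreover,
\begin{equation}\label{eq:basic}
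\int_0^t|u|^2ds=\varphi(t)+\rho,\qquad \rho_+\,\nu\leq\rho_+\,\mu\quad\text{for every measure }0\leq\nu\leq M\,dx.
\end{equation}
The \emph{rescaling} with parameters $(x_0,r,\theta,q)$ is the configuration with cap $M/\theta$ given by
\[
\mu'(E)=\frac{\mu(x_0+rE)}{\theta r^d},\qquad
(u',w',\varphi')(t,x)=\Big(\frac uq,\frac w{\theta qr^2},\frac\varphi{q^2r^2}\Big)(r^2t,x_0+rx).
\]

\begin{lemma}\label{lem:back}
Let $y\in L^1(Q_1)$ satisfy $y_t+\Delta y=b+g$ and $y(0)=0$, where the measure $b$ does not depend on time.
\begin{enumerate}
\item[\textup{(i)}] A sequence of such $y$, bounded in $L^1(Q_1)$ and with $g$ bounded in $L^2(0,1;\text{measures})$, has a subsequence converging in $L^1_{\rm loc}(B_1\times[0,1))$.
\item[\textup{(ii)}] If $b=0$, then $\|y\|_{L^1(Q_\eta)}\leq C_k\big(\eta^k\|y\|_{L^1(Q_1)}+|g|\big)$ for all $k$ and all $\eta\leq1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
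The function $\partial_t(y-Ig)$ is backward caloric, hence smooth up to $t=0$ with uniform local bounds, and
\begin{equation}\label{eq:split}
y(t)=Ig(t)-Ig(0)+\int_0^t\partial_s(y-Ig)\,ds.
\end{equation}
By Cauchy--Schwarz in $s$, the functions $Ig$ are uniformly equicontinuous in $C([0,1];L^1)$ under translations in time and space. This proves (i).

For (ii), $y-Ig$ is itself backward caloric. On $Q_\eta$ it differs from its Taylor polynomial $\pi$ of parabolic degree less than $k$ by at most $C_k\eta^k(\|y\|_{L^1}+|g|)$. The backward caloric polynomial $\pi$ is determined by $\pi(0,\cdot)$, so $\|\pi\|_{L^1(Q_\eta)}\leq C_k\eta^2\|\pi(0,\cdot)\|_{L^1(B_\eta)}$. It remains to use $\|(y-Ig)(0)\|_{L^1}\leq|g|$.
\end{proof}

\subsection{Full support}

\begin{lemma}\label{lem:watson}
Let $y$ be holomorphic from $\{0<\operatorname{Re}t<\tau,\ |\operatorname{Im}t|<\tau\}$ into $\mathcal D'(D)$, with $|\langle y(t),\zeta\rangle|\leq C(\operatorname{Re}t)^{-K}\|\zeta\|_{C^K}$. If $y_t+\Delta y=0$ and $y(t)\to0$ as $t\downarrow0$, then $y\equiv0$.
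\end{lemma}

\begin{proof}
Let $|t|<\tau/2$ with $\operatorname{Re}t>0$, and apply \eqref{eq:rep} to $s\mapsto y(t+s)$. For $x$ in a small complex neighbourhood of a given point of $D$, the kernel and its derivatives are $O(e^{-c/s})$ on the support of the commutator. This absorbs $s^{-K}$. So $y(t,\cdot)$ is holomorphic and bounded on that neighbourhood, uniformly in $t$.

Cauchy's estimates give $|\partial_t^ky|=|\Delta^ky|\leq C^{k+1}(2k)!$. These derivatives extend continuously to $t=0$, where they vanish. Taylor's formula gives $|y(t,x)|\leq C^{k+1}k!\,|t|^k$ for all $k$, hence $|y(t,x)|\leq Ce^{-c/|t|}$. We conclude with $z=1/t$ and Watson's uniqueness theorem: a holomorphic function on a half-plane that is bounded by $Ce^{-c|z|}$ vanishes identically.
\end{proof}

\begin{proposition}\label{prop:support}
An optimal observatory charges every ball $D\subset\Omega$.
\end{proposition}

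\begin{proof}
Suppose $\mu(D)=0$, and fix one component of $U$. As $t\to\infty$, $u(t)$ tends exponentially to a constant $u_\infty$. Let $h$ be the projection of $u_\infty\mu$ on $\ker A$, and put
\[
z(t)=\int_0^\infty e^{-sA}\big(u(t+s)\mu-h\big)\,ds.
\]
This function is holomorphic in $\operatorname{Re}t>0$ with values in $D(A^{k_0})'$, and bounded by $C(1+(\operatorname{Re}t)^{-K})$. For some $\Psi\in D(A^{k_0})'$, formula \eqref{eq:w} reads
\begin{equation}\label{eq:wz}
w(t)=e^{-(T_0-t)A}\Psi-(T_0-t)h-z(t).
\end{equation}

By Lemma~\ref{lem:watson}, $w=0$ on $D$. For $\zeta\in C_c^\infty(D)$, the bounded holomorphic function $\langle e^{-(T_0-t)A}\Psi,\zeta\rangle$ on $\operatorname{Re}t<T_0$ therefore extends to an entire function of at most linear growth. It must be constant. Thus the trajectory $Ae^{-sA}\Psi$ vanishes on $D$, hence everywhere, and $\Psi\in\ker A$.

Now $\Psi=(T_0-t)h+z(t)$ on $D$ for all $t>0$. Letting $t\to\infty$ gives first $h=0$, so that $u_\infty=0$, and then $\Psi=0$. Hence $z(0)=-w(0)=0$. Pairing with $U(\delta)$ yields $\int_0^\infty\!\int u(s)u(s+\delta)\,d\mu\,ds=0$, and $\delta\to0$ gives $u\mu=0$. This holds for every component, contrary to $\int R\,d\mu=\kappa^*>0$.
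\end{proof}

\section{An $\eps$-regularity theorem}

Given a configuration near $\overline B_1\times(0,1]$ and a vector $\xi\in\ell^2$, we write
\[
v=u-\xi,\qquad y=w-t\xi,\qquad f=\varphi-t|\xi|^2,\qquad b=\mu-dx.
\]
Then $y_t+\Delta y=\xi b+v\mu$ and $y(0)=0$. Let $\|v\|_*^2$ be the supremum of $\int_0^1\!\int_{B_1}|v|^2d\nu\,dt$ when $\nu$ ranges over Lebesgue measure and all translates of $\mu|_{B_1}$. The \emph{excess} relative to a unit vector $\xi$ is
\[
\cE=\|v\|_*+\|y\|_{L^1(Q_1)}+\|f(1)\|_{C^3(B_1)}.
\]

The translates allow interior estimates with respect to an arbitrary measure. On compact subsets of $B_1$,
\begin{equation}\label{eq:mean}
|\partial_x^\alpha v(t,x)|^2\leq C_\alpha t^{-|\alpha|}\fint_{t/2}^t\fint_{B_{c\sqrt t}(x)}|v|^2.
\end{equation}
Hence, on such subsets and for each of the measures $\nu$ above,
\begin{equation}\label{eq:int}
|\partial_x^\alpha v|\leq C_\alpha\|v\|_*\,t^{-d-|\alpha|/2},\qquad
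\|\partial_x^\alpha v(t)\|_{L^2(\nu)}\leq C_\alpha\|v\|_*\,t^{-1/2-|\alpha|/2}.
\end{equation}

\subsection{A localized duality identity}

Let $0\leq\zeta\in C_c^\infty(B_1)$ and $\chi=\zeta(x)\chi_0(t)$, where $\chi_0\geq0$ is smooth, equals $1$ for $t\leq1/4$ and vanishes for $t\geq1/2$. We write $z^\delta(t)=z(t+\delta)$ for $0<\delta<1/4$. In the next lemma, spatial norms are taken on $\supp\zeta$.

\begin{lemma}\label{lem:dual}
Let $z\in L^2((dx+d\mu)\,dt)$ be caloric near $\supp\zeta\times(0,1)$. Suppose that for some $\varsigma\in[0,1/2]$ and all $\alpha$,
\[
|\partial_x^\alpha z|\leq C_\alpha\eps\,t^{-d-|\alpha|/2},\qquad\|\partial_x^\alpha z(t)\|_{L^2(\mu)}\leq C_\alpha\eps\,t^{-\varsigma-|\alpha|/2}.
\]
Then
\begin{multline*}
\Big|\int\zeta\,\xi\cdot\Big(\int_0^\delta z\,dt\Big)db+\iint\chi\,(z-z^\delta)\cdot v\,d\mu\,dt\Big|\\
\leq C\eps\Big(\delta\|y\|_{L^1}+\int_0^{1/2}\|v(t)\|_{L^2(\mu)}\int_t^{t+\delta}s^{-1/2-\varsigma}\,ds\,dt\Big).
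\end{multline*}
For $\varsigma=1/2$ the right-hand side is at most $C\eps\sqrt\delta\,(\|y\|_{L^1}+\|v\|_{L^2(d\mu\,dt)})$.
\end{lemma}

\begin{proof}
After a small forward time shift of $z$, removed at the end, we may assume that $z$ is smooth up to $t=0$. Let $L=\partial_t-\Delta$, $Z(t)=\int_t^{t+\delta}z\,ds$ and $J=2d+4$. Put
\[
\Psi=\sum_{j<J}\frac{(-t)^j}{j!}L^j(\chi Z),\qquad\text{so that}\qquad L\Psi=\frac{(-t)^{J-1}}{(J-1)!}L^J(\chi Z).
\]
Since $Z$ is caloric, $L^j(\chi Z)$ is a combination of the $\partial_x^\alpha Z$, $|\alpha|\leq j$, with smooth coefficients. Testing the equation of $y$ against $-\Psi_t$ gives
\[
\int\zeta\,\xi\cdot Z(0)\,db-\iint\Psi_t\cdot v\,d\mu\,dt=\iint y\cdot\partial_tL\Psi\,dx\,dt.
\]

The pointwise bounds give $|\partial_tL\Psi|\leq C\eps\int_t^{t+\delta}s^{J/2-2-d}ds=C\eps\delta$. Next, $-\Psi_t-\chi(z-z^\delta)$ is a combination, with bounded coefficients, of $t^{j-1}\partial_x^\alpha Z$ and $t^j\partial_x^\alpha\Delta Z$ with $j\geq1$ and $|\alpha|\leq j$. Each of these has $L^2(\mu)$ norm at most $C\eps\int_t^{t+\delta}s^{-1/2-\varsigma}ds$. This proves the estimate. The last assertion follows from $\int_0^\infty\log^2(1+\delta/t)\,dt=C\delta$.
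\end{proof}

When $z=v$ we combine the lemma with the elementary identity
\begin{equation}\label{eq:square}
2\int\chi_0\,(v-v^\delta)\cdot v\,dt=\int\chi_0|v-v^\delta|^2dt+\int_0^\delta|v|^2dt+O(\delta)\int_0^1|v|^2dt.
\end{equation}

\subsection{Decay of the excess}

\begin{lemma}\label{lem:decay}
There are $\eta\in(0,1/8)$ and $C_0$, depending only on $d$, with the following property. For each $\sigma>0$ there is $\eps_0>0$ such that, if $M\geq1+\sigma$ and $\cE\leq\eps_0$, then some rescaling $(0,\eta,\theta,q)$ has excess at most $\cE/2$ relative to a unit vector $\xi'$, and $|\theta-1|+|q\xi'-\xi|\leq C_0\cE$.
\end{lemma}

\begin{proof}
It suffices to consider a sequence of configurations with excess $0<\eps=\eps_n\to0$, and to prove the conclusion along a subsequence. We omit the index $n$.

\emph{Step 1: linearization.} Testing the equation of $y$ gives
\[
\Big|\int\zeta\,db\Big|\leq C\eps\big(\|\zeta\|_{C^2}+\|\zeta\|_{L^2(\mu)}\big).
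\]
So $\mu$ has locally bounded mass, and locally
\begin{equation}\label{eq:b}
\Big|\int\zeta\,db\Big|\leq C\eps\|\zeta\|_{C^2}.
\end{equation}
Along a subsequence, $b/\eps\to B$ weakly against $C_c^2$, and $v/\eps\to V$ smoothly for $t>0$ and weakly in $L^2(Q_1)$. Also $y/\eps\to Y$ in $L^1_{\rm loc}$, by Lemma~\ref{lem:back}. Since $f_t=2\xi\cdot v+|v|^2$, we have $f(t)/\eps\to F(t)$ in $C^2_{\rm loc}$ for each $t>0$. The measure $v\mu/\eps$ has local mass $O(\sqrt\delta)$ in $\{t<\delta\}$, so it converges weakly to $V$. Therefore
\[
V_t=\Delta V,\qquad Y_t+\Delta Y=\xi B+V,\qquad Y(0)=0.
\]

\emph{Step 2: the main identity.} By \eqref{eq:basic},
\begin{equation}\label{eq:rhof}
\rho+f(\delta)=2\xi\cdot\int_0^\delta v\,dt+\int_0^\delta|v|^2dt.
\end{equation}
Integrate this against $\zeta\,db$, and evaluate the linear term by Lemma~\ref{lem:dual} with $z=v$ and by \eqref{eq:square}. The terms $\int_0^\delta\!\int\zeta|v|^2d\mu\,dt$ cancel, and we obtain
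\begin{equation}\label{eq:key}
\int\zeta\rho\,db+\iint\chi|v-v^\delta|^2d\mu\,dt+\int_0^\delta\!\!\int\zeta|v|^2dx\,dt=-\int\zeta f(\delta)\,db+O(\eps^2\sqrt\delta).
\end{equation}
By (C3), $b=-dx$ on $\{\rho<0\}$ and $b=(M-1)dx$ on $\{\rho>0\}$. Hence
\[
\rho\,db\geq\frac\sigma{2+\sigma}|\rho|\,(dx+d\mu),
\]
and all three terms on the left of \eqref{eq:key} are nonnegative. For fixed $\delta$ the right-hand side is $O(\eps^2)$. Thus $\rho=O(\eps^2)$ in $L^1_{\rm loc}$, and \eqref{eq:rhof} gives $F(t)=2\xi\cdot\int_0^tV\,ds$.

\emph{Step 3: regularity of the limit.} We have $2\xi\cdot V(0)=2\xi\cdot V(1)-\Delta F(1)$, which is locally Lipschitz. Hence $|D_x^j(\xi\cdot V)|\leq Ct^{(1-j)/2}$ locally, for $j=1,2,3$.

The component $Y^\perp$ orthogonal to $\xi$ solves $(\Delta^2-\partial_t^2)Y^\perp=0$ and vanishes at $t=0$. Its odd extension in $t$ solves the same equation, which is hypoelliptic \cite[\S11.1]{Hor}. So $Y^\perp$ and $V^\perp$ are smooth up to $t=0$. Altogether, $V$ is locally Lipschitz for the parabolic distance up to $t=0$.

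Apply \eqref{eq:split} to $Y$, with $g$ a cut-off of $V$. Schauder estimates show that $Y_t$ is locally $\frac12$-H\"older for the parabolic distance. So is $\xi B=Y_t(0)-V(0)$. Put $V_0=V(0,0)$ and $B_0=B(0)$. Then $|V_0|+|B_0|\leq C_0$, and on $Q_\eta$,
\begin{equation}\label{eq:lin}
\begin{gathered}
|V-V_0|\leq C\eta^{1/2},\qquad|Y-t(\xi B_0+V_0)|\leq C\eta^{5/2},\\
\big|D_x^j\big(F(\eta^2)-2\eta^2\xi\cdot V_0\big)\big|\leq C\eta^{5/2-j}\quad(j\leq2).
\end{gathered}
\end{equation}
From $f(\eta^2)=f(1)-\int_{\eta^2}^1f_t\,dt$ we also get $\limsup\eps^{-1}\sup_{B_\eta}|D_x^3f(\eta^2)|\leq C\log(1/\eta)$. These constants depend only on $d$.

\emph{Step 4: no concentration at $t=0$.} We now know that $\eps^{-2}\int\zeta f(\delta)\,db\to\int\zeta F(\delta)B\,dx=O(\delta)$. Return to \eqref{eq:key} and use $|v|^2\leq2|v-v^\delta|^2+2|v^\delta|^2$. Since $\delta$ is arbitrary,
\begin{equation}\label{eq:nc}
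\int\zeta|\rho|\,(dx+d\mu)=o(\eps^2),\qquad\limsup\,\eps^{-2}\!\int_0^\delta\!\!\int\zeta|v|^2(dx+d\mu)\,dt\leq C\sqrt\delta.
\end{equation}

We need the second bound for translates too. Let $\supp\zeta\subset B_{1/2}$ and $|h|\leq1/4$, where $h$ may depend on $n$, and write $v_h=v(t,x+h)$. By \eqref{eq:rhof},
\begin{multline*}
\int_0^\delta\!\!\int\zeta|v_h|^2d\mu\,dt=\int\zeta\rho_h\,d\mu+\int\zeta\Big(\int_0^\delta|v_h|^2dt-\rho_h\Big)dx\\
+\int\zeta f_h(\delta)\,db-2\int\zeta\,\xi\cdot\Big(\int_0^\delta v_h\,dt\Big)db.
\end{multline*}
The first term is at most $o(\eps^2)$, by \eqref{eq:basic} and \eqref{eq:nc}. The second is controlled by \eqref{eq:nc}, and the third is $\eps^2(O(\delta)+o(1))$. By Lemma~\ref{lem:dual} with $z=v_h$, the fourth equals
\[
2\iint\chi\,(v_h-v_h^\delta)\cdot v\,d\mu\,dt+O(\eps^2\sqrt\delta).
\]
In this integral, the region $t<\delta'$ contributes $\eps^2(O(\delta'^{1/4})+o(1))$ by \eqref{eq:nc}. The rest contributes $\eps^2(O(\sqrt\delta)+o(1))$, because $|V-V^\delta|\leq C\sqrt\delta$. Letting $\delta'\to0$, we get
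\begin{equation}\label{eq:nch}
\limsup\,\eps^{-2}\sup_{|h|\leq1/4}\int_0^\delta\!\!\int\zeta|v_h|^2d\mu\,dt\leq C\sqrt\delta.
\end{equation}

\emph{Step 5: conclusion.} Take $\theta=1+\eps B_0$ and $q\xi'=\xi+\eps V_0$. We use \eqref{eq:nc} and \eqref{eq:nch} for $t<\delta$, uniform convergence for $t>\delta$, and then let $\delta\to0$. Together with the bounds of Step~3, this shows that the new excess is at most $(C\eta^{1/2}+o(1))\eps$, with $C=C(d)$. We fix $\eta$ so that $C\eta^{1/2}<1/2$.
\end{proof}

\subsection{Analyticity}

We call a point \emph{regular} if there are rescalings centred at it whose excess tends to $0$ and whose caps stay above some number larger than $1$.

\begin{theorem}[$\eps$-regularity]\label{thm:eps}
Define $\gamma$ by $\eta^\gamma=1/2$. For each $\sigma>0$ there is $\eps_1>0$ such that the following holds whenever $M\geq1+2\sigma$ and $\cE\leq\eps_1$.
\begin{enumerate}
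\item[\textup{(i)}] All points of $B_{1/2}$ are regular. On $B_{1/2}$ we have $\mu=a\,dx$ with $0<a<M$ and $\rho=0$. The function $u$ is continuous there up to $t=0$, and $\|a-1\|_{C^\gamma}+\|u(0)-\xi\|_{C^\gamma}\leq C\cE$.
\item[\textup{(ii)}] If $\varphi(t,\cdot)$ is analytic for $t>0$, then $a$ is analytic near the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} For $x\in B_{1/2}$, the rescaling $(x,1/4,1,1)$ has excess at most $C\cE$. We iterate Lemma~\ref{lem:decay}. The products of the factors $\theta$ stay within $C\cE$ of $1$, so the caps stay above $1+\sigma$. The accumulated parameters $\theta$ and $q\xi'$ converge geometrically, to limits that we call $a(x)$ and $u_0(x)$.

Let $r=\eta^k/4$. By \eqref{eq:b}, for $\zeta\in C_c^2(B_{1/2})$,
\[
\Big|r^{-d}\int\zeta\Big(\frac{x'-x}r\Big)d\mu(x')-a(x)\int\zeta\Big|\leq C\cE r^\gamma\|\zeta\|_{C^2}.
\]
By \eqref{eq:int}, $|u-u_0(x)|\leq C\cE r^\gamma$ on $B_{r/2}(x)\times[\eta^2r^2,r^2]$. Thus mollifications of $\mu$ converge uniformly to $a$, and $u(t)$ converges uniformly to $u_0$. Comparing neighbouring centres gives the H\"older bounds. For small $\eps_1$ we have $0<a<M$, and (C3) forces the continuous function $\rho$ to vanish.

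\emph{(ii)} We now let $X=(v,b)\in C_c^\gamma(\R^d)$ denote an extension of $(u_0-\xi,a-1)|_{B_{1/3}}$ of norm at most $C\cE$. The caloric function $u-\xi-P_tv$ has zero initial data in $B_{1/3}$. By the forward analogue of \eqref{eq:rep}, it is holomorphic in $x$ and $O(e^{-c/t})$ on a complex neighbourhood of $\overline B_{1/4}$. Since $|P_tg(x)|\leq e^{|\operatorname{Im}x|^2/4t}\|g\|_\infty$, it contributes only analytic terms to the two identities below.

Fix $\tau=1/2$. From $\rho=0$ we get $N(0^+)=|u_0|^2$, that is,
\[
|u_0|^2-2\int_0^\tau|\nabla u|^2dt=N(\tau).
\]
From $w(0)=0$ and \eqref{eq:rep} we get that $\int_0^\tau P_t\big((1+b)(\xi+P_tv)\big)dt$ is analytic in $B_{1/4}$. Apply $\Delta$ to the latter function, and note that $P_\tau b$ and $P_{2\tau}v$ are entire. Modulo functions analytic in $B_{1/4}$, the two identities become
\[
2\xi\cdot v=2\int_0^\tau|\nabla P_tv|^2dt-|v|^2,\qquad b\,\xi+\tfrac12v=\Delta\int_0^\tau P_t(b\,P_tv)\,dt.
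\]
The left-hand sides define an isomorphism of $\ell^2\times\R$. Hence $X=\mathcal Q(X)+H$, where $\mathcal Q$ is quadratic and $H$ is analytic in $B_{1/4}$.

The map $\mathcal Q$ is bounded on $C^\gamma(\R^d)$ by the standard estimates \cite[Chapters 3 and 5]{Lun}
\begin{equation}\label{eq:schauder}
\|P_tg\|_{C^{\gamma+s}}\leq Ct^{-s/2}\|g\|_{C^\gamma}\quad(0\leq s\leq2),\qquad
\Big\|\int_0^\tau P_tg(t)\,dt\Big\|_{C^{2+\gamma}}\leq C\sup_t\|g(t)\|_{C^\gamma}.
\end{equation}
For the gradient term, they give $\|\nabla P_tv\|_\infty\|\nabla P_tv\|_{C^\gamma}\leq Ct^{-1+\gamma/2}\|v\|_{C^\gamma}^2$. In particular $\|H\|_{C^\gamma}\leq C\cE$.

Let $\Theta_\lambda(x)=x+\lambda\zeta(x)$, where $\lambda\in\R^d$ is small, $\zeta\in C_c^\infty(B_{1/4})$ and $\zeta(0)=1$. Then $X_\lambda=X\circ\Theta_\lambda$ solves
\begin{equation}\label{eq:fix}
X_\lambda=\mathcal Q_\lambda(X_\lambda)+H\circ\Theta_\lambda,
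\end{equation}
where $\mathcal Q_\lambda$ is built from the pulled-back gradient and Laplacian. Their coefficients are smooth in $x$ and holomorphic in $\lambda$ near $0\in\mathbb C^d$. The pulled-back Laplacian is a small perturbation of $\Delta:C^{2+\gamma}\to C^\gamma$. Neumann series for the resolvent and for the inhomogeneous problem show that \eqref{eq:schauder} persists, with holomorphic dependence on $\lambda$.

Thus $\mathcal Q_\lambda$ and $H\circ\Theta_\lambda$ extend holomorphically to small complex $\lambda$. For small $\eps_1$, the contraction principle gives a unique small solution of \eqref{eq:fix}, and it is holomorphic in $\lambda$. For real $\lambda$ it equals $X_\lambda$. Hence $X(\lambda)=X_\lambda(0)$ is analytic.
\end{proof}

\section{Blow-up analysis}

By Theorem~\ref{thm:eps}, the set of regular points is open. It remains to show that it is large.

\subsection{Compactness and tangent configurations}

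\begin{lemma}\label{lem:compact}
Consider configurations on cylinders exhausting $D\times(0,\tau)$, with caps $M_n\to M\in(0,\infty]$. Suppose that $\mu_n$ and $(\rho_n)_+\mu_n$ have locally bounded mass, that $w_n$ is bounded in $L^1_{\rm loc}(D\times[0,\tau))$, and that $\varphi_n(t)$ is bounded in $C^k_{\rm loc}$ for all $t$ and $k$.
\begin{enumerate}
\item[\textup{(i)}] For every compact $K\subset D$ and small $\delta$, $\int_0^\delta\!\int_K|u_n|^2d\mu_n\,dt\leq C\sqrt\delta$.
\item[\textup{(ii)}] A subsequence converges to a configuration with cap $M$: $\mu_n$ weakly, $w_n$ in $L^1_{\rm loc}$, and $u_n,\varphi_n$ smoothly for $t>0$.
\item[\textup{(iii)}] Each regular point of the limit has a fixed neighbourhood that consists of regular points for all large $n$, and on which the densities converge uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $\|u_n\|_*$ is bounded after any fixed local rescaling. So (i) follows from \eqref{eq:int}, \eqref{eq:square} and Lemma~\ref{lem:dual}, with $\xi=0$ and $z=u_n$.

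Interior estimates and Lemma~\ref{lem:back} give the convergence in (ii), and (C1) and (C2) pass to the limit. We have $\varphi_n(\delta)\leq\int_0^\delta|u_n|^2dt$ $\mu_n$-a.e. By (i), $\int\zeta\,\varphi(\delta)_+d\mu\leq C\sqrt\delta$, so $\rho\geq0$ $\mu$-a.e. If $\rho(x)>0$, then $\varphi(\delta)<0$ on a closed ball around $x$ for some $\delta$. On that ball $\rho_n>0$ and $\mu_n=M_n\,dx$ for large $n$. This proves (C3).

For (iii), Theorem~\ref{thm:eps} provides $\sigma>0$ and rescalings of the limit with cap above $1+2\sigma$ and $\rho=0$ near $\overline B_1$, for which $\cE+\sup_{Q_1}|u-\xi|$ is as small as we wish. Apply one such rescaling to the sequence. On $B_1$ we have $\varphi_n(\delta)\to\varphi(\delta)=O(\delta)$. By \eqref{eq:basic} and (i), $\int_{B_1}(\rho_n)_+d\mu_n\to0$. A second use of \eqref{eq:basic} gives $\limsup\sup_\nu\int_0^\delta\!\int_{B_1}|u_n|^2d\nu\,dt\leq C\delta$, where $\nu$ ranges over the measures in $\|\cdot\|_*$. So the excess of the $n$-th configuration is eventually below $\eps_1$. Theorem~\ref{thm:eps} gives regularity and a uniform H\"older bound, hence uniform convergence.
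\end{proof}

\begin{lemma}\label{lem:blow}
Fix a configuration and a time $t_1\in(0,\tau)$. Let $x_n\to x_0\in D$ and $\varrho_n\to0$ satisfy, for some $K$,
\begin{equation}\label{eq:poly}
\mu(B_{\varrho_n}(x_n))\geq\varrho_n^K,\qquad\fint_{B_{\varrho_n/2}(x_n)}N(t_1)\,dx\geq\varrho_n^K.
\end{equation}
Then there are rescalings $(x_n,r_n,\theta_n,q_n)$ with
\[
\varrho_n\leq r_n\to0,\qquad\theta_n=r_n^{-d}\mu(B_{r_n}(x_n)),\qquad q_n^2\geq c\fint_{B_{r_n/2}(x_n)}N(t_1)\,dx,
\]
that satisfy the hypotheses of Lemma~\ref{lem:compact} on $\R^d\times(0,\infty)$ along a subsequence. If the limit is unsaturated, then its function $u$ is not identically zero and the support of its measure has positive Lebesgue measure.
\end{lemma}

\begin{proof}
\emph{Choice of scales.} For balls centred at $x_n$, put
\[
S(r)=\mu(B_r)\sup_{B_r}\varphi(r^2)_++\int_{B_r}\rho_+\,d\mu,\qquad s(r)=\frac{S(r)}{\mu(B_r)}.
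\]
Both $\mu(B_r)$ and $S(r)$ are nondecreasing, and they are bounded for $r\leq r_0$, where $r_0$ is small and fixed. We have $-\rho_+\leq\varphi(t)\leq\varphi(r^2)_+$ for $t\leq r^2$. Also $\fint_{B_r}\rho_+dx\leq\fint_{B_r}\rho_+d\mu$ by (C3). Hence $\fint_{B_r}|\varphi(t)|\,dx\leq s(r)$. Testing (C2) against a bump function in $Q_r$, and using $N_t\leq0$, gives
\[
s(r)\geq cr^2\fint_{B_{r/2}}N(t_1)\,dx.
\]
Therefore $G(r):=\mu(B_r)S(r)$ satisfies $G(\varrho_n)\geq c\varrho_n^{3K+2}$.

Choose $r_n\in[\varrho_n,r_0]$ maximizing $r^{-3K-3}G(r)$ up to a factor $2$. Then $r_n\to0$, and $G(r_n)\geq r_n^{3K+3}$ for large $n$. Put $q_n^2=s(r_n)/r_n^2$. Both $\theta_n$ and $q_n$ are bounded below by a power of $r_n$, and the new caps are at least $1/|B_1|$. The rescaled configurations have $\mu_n(B_1)=S_n(1)=1$. By the choice of $r_n$ and by \eqref{eq:basic}, for some $K'$,
\begin{equation}\label{eq:temp}
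\mu_n(B_R)+S_n(R)+\iint_{Q_R}|u_n|^2(dx+d\mu_n)\,dt\leq CR^{K'}\qquad(1\leq R\leq r_0/r_n).
\end{equation}

\emph{Bounds on $w_n$ and $\varphi_n$.} For some $K''\geq K'+3$, the bound $\|w_n\|_{L^1(Q_R)}\leq CR^{K''}$ holds at $R=r_0/r_n$. Lemma~\ref{lem:back}(ii) gives
\[
\|w_n\|_{L^1(Q_{\eta'R})}\leq C_k\eta'^k\|w_n\|_{L^1(Q_R)}+C_kR^{K'+3}.
\]
With $k\geq K''+1$ and $\eta'$ small, iteration extends the bound to all $1\leq R\leq r_0/r_n$.

Next let $t_n=r_0^2/(4r_n^2)$, so that $\varphi_n(t)=\varphi_n(t_n)-\int_t^{t_n}|u_n|^2ds$. Locally $|D_x^k\varphi_n(t_n)|\leq C_kq_n^{-2}r_n^{k-2}$. By \eqref{eq:temp} and interior estimates, $|D_x^k|u_n|^2|\leq C_ks^{(K'-k)/2}$ for $\max(1,|x|^2)\leq s\leq t_n$. So $D_x^k\varphi_n(t)$ is locally bounded for all large $k$. Interpolation with the $L^1$ bound controls the lower derivatives. Lemma~\ref{lem:compact} now applies. From here on $(\mu,u,w,\varphi)$ denotes the limit, which we assume unsaturated.

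\emph{Nontriviality.} Suppose $u\mu=0$. Then $\varphi\geq0$ is a supersolution of the heat equation which vanishes on $\supp\mu\neq\emptyset$ at all times. By the strong maximum principle, $\varphi\equiv0$. Then \eqref{eq:basic} and Lemma~\ref{lem:compact}(i) give $S_n(1)\to0$, a contradiction. Hence $u\mu\neq0$.

\emph{The support.} By \eqref{eq:temp} and the Gauss--Weierstrass formula, $u$ extends holomorphically to $\operatorname{Re}t>0$. For bounded $t$ it is polynomially bounded in $|x|$ and $1/\operatorname{Re}t$. In the sense of tempered distributions,
\[
w(t)=P_{1-t}w(1)-\int_t^1P_{s-t}\big(u(s)\mu\big)\,ds.
\]
Integrating along the segment $[t,1]$ extends $w$ holomorphically to $0<\operatorname{Re}t<1$, with the bounds required in Lemma~\ref{lem:watson}. Thus $w=0$ outside $\supp\mu$ for $t<1$. If $\supp\mu$ were Lebesgue-null, the locally integrable function $w$ would vanish for $t<1$. Then $u\mu=0$ for $t<1$, and for all $t$ by analyticity, which we have excluded.
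\end{proof}

\subsection{Unsaturated configurations}

\begin{lemma}\label{lem:energy}
In an unsaturated configuration, $\int_0^t|\nabla u|^2ds\in L^1_{\rm loc}(\mu)$ for $t<\tau$.
\end{lemma}

\begin{proof}
Here $0\leq\int_0^t|u|^2ds\leq\varphi(t)$, and the second inequality is an equality $\mu$-a.e. Compare the nonnegative supersolution $\varphi$ with the solution of the Dirichlet problem in $B_{2\sqrt t}(x)\times(t,2t)$. Locally and for small $t$, this gives
\begin{equation}\label{eq:harnack}
\varphi(2t,x)\geq c\fint_{B_{\sqrt t}(x)}\varphi(t)+ct\inf_{B_{\sqrt t}(x)}N(2t).
\end{equation}
With \eqref{eq:mean} we obtain $|\partial_x^\alpha u(t,x)|^2\leq C_\alpha t^{-1-|\alpha|}\varphi(2t,x)$.

Suppose that $\int_K\varphi(t)\,d\mu\leq C_Kt^{1-2\varsigma}$ for all compact $K$; this holds for $\varsigma=1/2$. After a local rescaling, Lemma~\ref{lem:dual} applies with $\xi=0$, $z=u$ and this $\varsigma$. Together with \eqref{eq:square}, it yields
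\[
\int_K\varphi(\delta)\,d\mu\leq C\delta+C\int_0^{1/2}t^{-\varsigma}\int_t^{t+\delta}s^{-1/2-\varsigma}\,ds\,dt.
\]
Taking successively $\varsigma=1/2$, $1/4$ and $1/8$, we get the bounds $C\sqrt\delta$, $C\delta\log(1/\delta)$ and $C\delta$.

By \eqref{eq:harnack} and $N_t\leq0$, we have $N(0^+,x)\leq C\liminf_{t\to0}\varphi(t,x)/t$. Fatou's lemma gives $N(0^+)\in L^1_{\rm loc}(\mu)$. Finally, $2\int_0^t|\nabla u|^2ds\leq N(0^+)$.
\end{proof}

\begin{proposition}\label{prop:unsat}
Consider a configuration with $M=\infty$, $D$ connected and $u\not\equiv0$. Then $\mu$-almost every point is regular.
\end{proposition}

\begin{proof}
Suppose first that $u$ is constant. By \eqref{eq:split} with $g=0$, the function $w$ is smooth up to $t=0$, so $\mu=a\,dx$ with $a$ smooth. Near a point where $a>0$ we have $\varphi=t|u|^2$ and $w=tau+O(t^2)$. Such a point is regular.

Otherwise, $n(x)=2\int_{t_1}^{t_2}|\nabla u|^2dt$ is a nonzero analytic function for some $0<t_1<t_2<\tau$, and $N(t_1)\geq n$. Let $\Sigma$ be the set of non-regular points, and suppose $\mu(\Sigma)>0$. By Besicovitch's differentiation theorem and Lemma~\ref{lem:energy}, there is $x_0\in\Sigma$ with the following properties:
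\begin{itemize}
\item $\mu(B_r(x_0))\geq r^{d+1}$ for small $r$;
\item $x_0$ is a $\mu$-density point of $\Sigma$, and also of $\{n=0\}$ if $n(x_0)=0$;
\item $\fint_{B_r(x_0)}\int_0^{r^2}|\nabla u|^2dt\,d\mu\to0$ as $r\to0$.
\end{itemize}
Since $n$ vanishes to at most finite order, Lemma~\ref{lem:blow} applies with all centres equal to $x_0$. The limit $(\bar\mu,\bar u,\dots)$ has infinite cap, so $\bar u\not\equiv0$ and $|\supp\bar\mu|>0$.

If $n(x_0)=0$, then $\bar\mu$ is carried by the zero set of the leading homogeneous polynomial of $n$ at $x_0$. This is impossible. So $n(x_0)>0$, and the scaling factors $q$ are bounded below. The third property then gives $\nabla\bar u=0$ on $\supp\bar\mu$. By analyticity, $\bar u$ is constant.

By the first case, the limit has a regular point. By Lemma~\ref{lem:compact}(iii), regular points carry a fixed proportion of the $\mu$-measure of arbitrarily small balls centred at $x_0$. This contradicts the choice of $x_0$.
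\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\cR$ be the set of regular points of the configuration attached to $\mu$. The function $\varphi(t,\cdot)$ is analytic, so Theorem~\ref{thm:eps} gives (i). Full support is Proposition~\ref{prop:support}. If $M=\infty$, Proposition~\ref{prop:unsat} gives $\mu(\Omega\setminus\cR)=0$. Hence $\mu|_\Omega$ is absolutely continuous and $\cR$ is dense.

Now let $M<\infty$, and fix $t_1\in(0,T_0)$. By \eqref{eq:N}, $N(t_1)>0$ almost everywhere. Let $x_0$ be a Lebesgue point of $a$ with $N(t_1,x_0)>0$.

\emph{Case $0<a(x_0)<M$.} Apply Lemma~\ref{lem:blow} with $x_n=x_0$. The limit has a constant density strictly below its cap, so it is unsaturated. Viewed with infinite cap, it has a regular point by Proposition~\ref{prop:unsat}. This point is also regular for the actual cap, since the density is below that cap. By Lemma~\ref{lem:compact}(iii), $\cR$ has positive upper density at $x_0$. By Lebesgue's density theorem, almost every such $x_0$ lies in $\cR$.

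\emph{Case $a(x_0)=0$.} The function
\[
\vartheta(r)=r+\sup_{0<r'\leq r}(r')^{-d}\mu(B_{2r'}(x_0))
\]
is continuous and tends to $0$ with $r$. By full support, there are Lebesgue points $x_n\to x_0$ with $a(x_n)>0$. Let $\varrho_n$ be the largest $r\leq r_0$ such that $\mu(B_r(x_n))\geq\vartheta(r)r^d$. For large $n$ we have $0<\varrho_n\leq|x_n-x_0|$, and \eqref{eq:poly} holds with $K=d+1$.

The rescalings of Lemma~\ref{lem:blow} have $r_n\geq\varrho_n$, so $\theta_n\leq\vartheta(r_n)\to0$. The limit therefore has infinite cap. It has a regular point by Proposition~\ref{prop:unsat}, and Lemma~\ref{lem:compact}(iii) shows that $x_0\in\overline\cR$.

The two cases give (ii). Since $m<M|\Omega|$, the set $\cR$ is nonempty.\qed

\section{Small budgets and long horizons}

\subsection{Proof of Theorem~\ref{thm:small}}

By homogeneity we normalize the budget to $m_0$. In (ii) the cap then becomes $m_0/m\to\infty$.

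Constant trajectories show that $\kappa(\nu)\leq T_0$ for every $\nu$ of mass $m_0$. Since $\|U(t)\|$ is nonincreasing, $\kappa(\mu_0)=T_0$. If $\kappa(\nu)=T_0$, constants attain \eqref{eq:kappa}. The first variation then shows that $\nu-\mu_0$ annihilates all eigenfunctions, and hence $D(A^{k_0})$. This space is dense in $C(\overline\Omega)$. Indeed, its boundary conditions prescribe the normal derivatives of even order at least $2$ in terms of lower ones, and they can be met by a uniformly small correction in a thin collar. So $\nu=\mu_0$, which proves (i).

For (ii), let $\nu_\ell$ be obtained from $\mu_0$ by spreading $\beta\,dS$ uniformly along inner normal segments of length $\ell$. It is admissible once the cap is large enough. For $\eps\in(0,1)$,
\[
\|U\|^2\leq(1+\eps)\int u^2d\nu_\ell+C\ell\eps^{-1}\|A^{1/2}U\|^2.
\]
Integrate over $(\eps,T_0)$, and use the energy identity and Lemma~\ref{lem:full}. This gives
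\[
\kappa(\nu_\ell)\geq\frac{T_0-\eps}{1+\eps+C\ell\eps^{-3}}.
\]
Hence $\kappa^*\to T_0$. By upper semicontinuity and (i), the optimal measures converge to $\mu_0$.

Now take any sequence of budgets tending to $0$, with the objects of Proposition~\ref{prop:opt}. We have $c_n\geq0$ and $c_nm_0+\int(\rho_n)_+d\mu_n=\kappa^*\leq T_0$. The bound $\|U_n(t)\|\leq C/t$ is uniform in $n$. By \eqref{eq:w} and \eqref{eq:rep}, the hypotheses of Lemma~\ref{lem:compact} hold.

Along a subsequence, $U_n(t)$ converges in $D(A^{k_0})\otimes\ell^2$ for $t>0$. The limit satisfies $\|U(T_0)\|=1$ and $\int_0^{T_0}\|U\|^2dt\leq T_0$, so it is a nonzero constant. In $\Omega$ the limit configuration thus has $u$ constant, $\mu=dx$ and infinite cap. All its points are regular, by the first case in the proof of Proposition~\ref{prop:unsat}. Lemma~\ref{lem:compact}(iii) and a finite covering complete the proof.\qed

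\subsection{Proof of Theorem~\ref{thm:long}}

Since $\|u(T_0)\|\geq|(u(T_0),\phi_1)|$, we have $e^{-2\lambda_1T_0}\kappa\leq\kappa_\infty$. Conversely, for $U\in\cF$ and $T_0\geq1$,
\[
e^{\lambda_1T_0}\|u(T_0)\|\leq|(u(0),\phi_1)|+Ce^{-(\lambda_2-\lambda_1)T_0}\|u(1)\|,\qquad
\int_{T_0}^\infty\|u\|^2dt\leq Ce^{-2\lambda_1T_0}\|u(1)\|^2.
\]
If $\mu\in\cM$ has a density bounded below by a positive constant, Lemma~\ref{lem:full} bounds $\|u(1)\|^2$ by $C\int_0^1\!\int u^2d\mu\,dt$. So $e^{-2\lambda_1T_0}\kappa(\mu)\to\kappa_\infty(\mu)$ for such $\mu$.

The function $\kappa_\infty$ is concave and upper semicontinuous. Mixing one of its maximizers with a small proportion of the uniform density gives the limit in \eqref{eq:long}. Upper semicontinuity then shows that cluster points of optimal observatories maximize $\kappa_\infty$.

Next let $a\,dx$ maximize $\kappa_\infty$. Testing with $e^{-\lambda_1t}\phi_1+se^{-\lambda_kt}\phi_k$ and minimizing in $s$ gives, for $k\geq2$,
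\[
\kappa_\infty(a\,dx)\leq\frac{\int a\phi_1^2}{2\lambda_1}-\frac{2\lambda_k\big(\int a\phi_1\phi_k\big)^2}{(\lambda_1+\lambda_k)^2\int a\phi_k^2}.
\]
The last term vanishes for all $k\geq2$ only if $a$ is constant, and a constant density does not maximize $\int a\phi_1^2$. This proves the strict inequality in \eqref{eq:long}.

Finally, the proof of Proposition~\ref{prop:opt} applies to $\kappa_\infty$, with time integrals over $(0,\infty)$ and with the coefficient $c_1=e^{\lambda_1t}(u(t),\phi_1)$ in place of $\Pi U(T_0)$. It gives a configuration with
\[
\varphi=c-\int_t^\infty|u|^2ds,\qquad N=2\int_t^\infty|\nabla u|^2ds,\qquad w=(\max\kappa_\infty)\,c_1e^{\lambda_1t}\phi_1-z(t).
\]
Here $w$ has the form \eqref{eq:wz} with $h=0$, so the measure has full support. Moreover $\varphi(t,\cdot)$ is analytic and $N(t)>0$ almost everywhere. These are the only properties of the configuration used in the proof of Theorem~\ref{thm:main}.\qed

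\section{Conclusions and outlook}

Optimal observatories for final-state reconstruction spread over the whole bulk. At almost every point where their density is neither zero nor maximal, it is analytic. This holds although the admissible class contains arbitrary measurable densities and, without a cap, point sensors. For the full bulk--surface state and a small budget, the asymptotic rule is explicit: a fraction $\beta|\Gamma|/(|\Omega|+\beta|\Gamma|)$ of the sensors goes next to the boundary, and the rest is spread uniformly.

Several questions remain open here:
\begin{itemize}
\item \emph{Size of the singular set.} The set $\Omega\cap\partial\cR$ is nowhere dense, but we have not shown that it is Lebesgue-null, nor that $a>0$ almost everywhere.
\item \emph{The saturated region.} Lemma~\ref{lem:decay} needs a gap between the density and the cap, so it does not describe the interface between $\cR$ and $\{a=M\}$.
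\item \emph{Uniqueness.} We have proved it only in the setting of Theorem~\ref{thm:small}(i).
\end{itemize}

\end{document}
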